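# Repairing the Pierce–Birkhoff Conjecture: From minima to harmonic means

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from polynomials and ReLU activations compute the finite max–min combinations of polynomials. The Pierce–Birkhoff conjecture asserted that these are all the continuous piecewise polynomials, and it has recently been disproved. We give two repairs that hold in every dimension, and rule out a broad class of others. First, every continuous piecewise polynomial is a max–min of continuously differentiable rational functions. Second, on compact sets it is computed exactly by a network of affine maps and the single Lipschitz activation $ab/(|a|+|b|)$. Third, for every $n\ge35$ we exhibit a piecewise quadratic function of $n$ variables that is not a composition of smooth maps, well-posed implicit layers, and piecewise $C^2$ functions of fewer than $n$ variables. Thus $C^1$ cannot be raised to $C^2$ in the first result, and no finite list of piecewise smooth activations can replace the one in the second.

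## 1 Introduction

Every continuous piecewise linear function is a max–min of affine functions, and so is computed exactly by a ReLU network. The Pierce–Birkhoff conjecture (Birkhoff & Pierce, 1956; Henriksen & Isbell, 1962) proposed the same for piecewise polynomials: each continuous one should have the form

$$f=\max_i\min_j r_{ij}\tag{1}$$

with finitely many polynomials $r_{ij}$. Mis et al. (2025) showed that the polynomial networks underlying their Semialgebraic Neural Networks (SANNs) compute all continuous piecewise polynomials exactly when the conjecture holds. Lai et al. (2026) then found counterexamples. This leaves the question studied here: what must be added to polynomials and ReLU to obtain every continuous piecewise polynomial?

The difficulty is to tell apart the connected components of a set $\{g_1>0,\dots,g_s>0\}$. A piecewise polynomial can equal $\min_jg_j$ on one component and vanish on another. To represent it, we need functions that change sign between the components and are as large as $\min_jg_j$. The polynomials that change sign may all be much smaller. Unrestricted division can enlarge them, at the price of poles or unbounded derivatives. We show that neither is necessary, but that piecewise smooth operations of bounded arity are not enough.

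### 1.1 Related work

**The Pierce–Birkhoff conjecture.** It holds in two variables (Mahé, 1984) and for polyhedral partitions (Lai & Lim, 2025). Lai et al. (2026) give a counterexample in 30 variables and report others in as few as five. We borrow their idea of scaling toward the origin to reduce to quadratic polynomials. Their argument also excludes max–min combinations of $C^2$ functions, but does not address other nonsmooth operations. Our Lemma 2 is the separating-ideal method of Madden (1989), in the connectedness form of Lucas et al. (2009).

**Rational representations.** Delzell (1987) obtained (1) with rational functions, away from a hypersurface where they may have poles. Bilski (2026) writes piecewise-regular functions as quotients of piecewise polynomials by polynomials. Rational functions of class $C^k$ on all of $\mathbb R^n$ are the $k$-regulous functions of Fichou et al. (2016). Our use of blow-ups is modeled on Arf rings (Lipman, 1971), which are closed under $(a,b,c)\mapsto ab/c$ when $a$ and $b$ are dominated by $c$.

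**Superpositions.** Continuous functions of two variables generate all continuous functions on a cube (Kolmogorov, 1957), while the analogous statement fails in classes of finite smoothness (Vitushkin, 1954). Our negative result answers this form of Hilbert's thirteenth problem for piecewise polynomials.

### 1.2 Our contribution

**A corrected conjecture:** Formula (1) holds in every dimension with $C^1$ rational functions (Theorem 5).

**One Lipschitz activation:** Networks using the harmonic mean in place of the minimum compute every continuous piecewise polynomial (Theorem 6).

**No piecewise smooth repair:** For every $n\ge35$, an explicit piecewise quadratic function of $n$ variables is not generated by all piecewise $C^2$ functions of fewer variables together (Theorem 8).

## 2 Background

### 2.1 Piecewise polynomial and piecewise smooth functions

**Definition 1.** A *continuous selection* of finitely many functions, its *pieces*, is a continuous function that agrees at each point with one of them. A function is *piecewise polynomial*, or *piecewise $C^2$*, if it is a continuous selection of polynomials, or of $C^2$ functions on an open set. A *$C^k$ rational function* is a $C^k$ function on $\mathbb R^n$ that agrees with a rational function off the zero set of a nonzero polynomial.

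Piecewise $C^2$ functions are locally Lipschitz (Scholtes, 2012, Corollary 4.1.1). We also use that a semialgebraic set has finitely many connected components, all semialgebraic, and that the distance to it is a semialgebraic function (Bochnak et al., 1998, Chapter 2).

The map $\xi(x)=(1,x)/(1+|x|^2)$ identifies $\mathbb R^n$ with the complement of the origin in the sphere

$$X=\{\xi\in\mathbb R^{n+1}:\xi_0=\xi_0^2+\dots+\xi_n^2\}.$$

Let $f$ be piecewise polynomial, with pieces of degree less than $k$. Each piece divided by $(1+|x|^2)^k$ is a polynomial in $\xi$ vanishing at the origin. Hence

$$f(x)=(1+|x|^2)^k\,\tilde f(\xi(x))\tag{2}$$

for a piecewise polynomial $\tilde f$ on $X$.

### 2.2 Separating two ultrafilters

Let $\mathcal L$ be a vector space of functions on $X$ containing the polynomials, and let $\alpha,\beta$ be ultrafilters on $X$. A statement holds *at $\alpha$* if it holds on a set belonging to $\alpha$. We write $u\lesssim v$ if $|u|\le C|v|$ at $\alpha$ for some constant $C$.

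A *separator* is a function $\psi\in\mathcal L$ with $\psi\ge0$ at $\alpha$ and $\psi\le0$ at $\beta$. A function $u$ is *small* if $u\lesssim\psi$ for some separator $\psi$, and *large* otherwise. The small functions form a vector space. We record two properties of a large function $b\in\mathcal L$.

- **(S1)** It has the same nonzero sign at $\alpha$ and $\beta$, since neither $b$ nor $-b$ is a separator.
- **(S2)** If $a\in\mathcal L$ and $a/b$ has a finite limit $c$ at $\alpha$, then it has the limit $c$ at $\beta$. This follows from (S1), since $a-c'b$ is large for every $c'\ne c$.

**Lemma 2.** *Suppose that for all $\alpha,\beta$ and all large polynomials $g_1,\dots,g_s$, some connected set belongs to both $\alpha$ and $\beta$ and contains no zero of any $g_j$. Then every piecewise polynomial $f$ on $X$ is a finite max–min of elements of $\mathcal L$.*

*Proof.* Fix $\alpha,\beta$, and call two pieces of $f$ equivalent if their difference is small. Take a connected set $O\in\alpha\cap\beta$ on which inequivalent pieces never agree. For each class, consider the points of $O$ where $f$ equals a piece in that class. These sets are closed in $O$, disjoint, and cover $O$, so only one is nonempty.

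Thus $f=f_a$ at $\alpha$ and $f=f_b$ at $\beta$, with $f_a-f_b$ small. Adding a suitable separator to $f_b$ gives $u_{\alpha\beta}\in\mathcal L$ with $u_{\alpha\beta}\ge f$ at $\alpha$ and $u_{\alpha\beta}\le f$ at $\beta$.

A family of sets containing a member of every ultrafilter has a finite subfamily covering $X$. So for fixed $\alpha$, the minimum $u_\alpha$ of finitely many $u_{\alpha\beta}$ satisfies $u_\alpha\le f$ everywhere and $u_\alpha=f$ at $\alpha$. For the same reason, $f$ is the maximum of finitely many $u_\alpha$. ∎

## 3 Harmonic networks

**Definition 3.** A *harmonic network* is a finite composition of affine maps and the activation

$$H(a,b)=\frac{ab}{|a|+|b|},\qquad H(0,0)=0.$$

For positive inputs, $H$ is half the harmonic mean, or the resistance of two resistors in parallel. It lies between $\frac12\min(a,b)$ and $\min(a,b)$. Its partial derivatives are bounded by $1$, so it is Lipschitz. Since $|a|=2H(a,a)$, harmonic networks compute max, min and ReLU.

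The next lemma says that $H$ can do arithmetic in any unit $e$, however small. Its proof is a form of Hua's identity.

**Lemma 4.** *Let $\mathcal V$ be a vector space of functions closed under $H$, and let $e\in\mathcal V$ be positive. Then*

$$\mathcal M_e=\{r: r\text{ is bounded and }er\in\mathcal V\}$$

*is a ring containing the constants. If $r\in\mathcal M_e$ and $\inf r>0$, then $1/r\in\mathcal M_e$. The same holds for germs of functions along a filter.*

*Proof.* Clearly $\mathcal M_e$ is a vector space containing $1$. If $r\in\mathcal M_e$ and $r\ge1$, then $H(e,er-e)=e-e/r$. After scaling, this gives the reciprocals. Applying them in

$$r^2+r=\Big(\frac1r-\frac1{r+1}\Big)^{-1}$$

gives $r^2\in\mathcal M_e$. Adding constants removes the condition $r\ge1$, and polarization gives all products. ∎

## 4 Expressivity

We now state the main results. Full proofs are in Appendices A, B and C.

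### 4.1 Continuously differentiable rational functions

**Theorem 5.** *Every piecewise polynomial on $\mathbb R^n$ has the form (1) with finitely many $C^1$ rational functions $r_{ij}$.*

A path joining two components of $\{g_1>0,\dots,g_s>0\}$ passes through a nonpositive minimum of some $g_j$. Therefore $\min_jg_j$ is bounded by the *square* of the distance $d$ to the other component. We construct a rational separator whose size lies between $d^2$ and $d^{6/5}$. It is large enough for Lemma 2, and small enough to be made $C^1$.

### 4.2 Harmonic networks

**Theorem 6.** *Let $f$ be a piecewise polynomial on $\mathbb R^n$. On every compact set, $f$ is computed exactly by a harmonic network. If multiplication is also allowed, one network computes $f$ on all of $\mathbb R^n$.*

We resolve the singularities of the hypersurfaces $g_j=0$ by blow-ups. Lemma 4 lets the network compute the coordinates of each blow-up, in a unit that shrinks at every step. We arrange the blow-ups so that this unit never falls below $\min_jg_j$, up to a constant.

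### 4.3 Piecewise smooth networks

**Definition 7.** An *$n$-limited network* is a finite composition of the following operations. Each need only be defined near the point where it is used.

1. A piecewise $C^2$ function of fewer than $n$ variables, with any number of pieces.
2. A piecewise $C^2$ function with at most $\lceil n/2\rceil$ pieces, in any number of variables.
3. A *well-posed implicit layer*: a continuous map $z(u)$ with $\Phi(z(u),u)=0$. Here $\Phi:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ is a previously constructed $n$-limited network that locally satisfies $|\Phi(z,u)-\Phi(z',u)|\ge c|z-z'|$ with $c>0$.

For $n\ge3$, type 2 includes all smooth maps together with max and min. Depth and width are unrestricted.

**Theorem 8.** *For every $n\ge35$ there is a piecewise polynomial $F_n$ on $\mathbb R^n$, with pieces of degree at most two, that no $n$-limited network computes near the origin, even up to an error $o(|v|^2)$ as $v\to0$.*

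**Corollary 9.** *Formula (1) with $C^k$ rational functions holds for all piecewise polynomials in all dimensions if and only if $k\le1$. No family of piecewise $C^2$ activations of bounded arity, combined with arbitrary smooth maps, generates all piecewise polynomials.*

Theorem 8 covers transformers with softmax or ReLU attention. It also applies to the Euler-discretized SANNs of Mis et al. (2025), each step of which solves a linear system. Such a SANN can compute $F_n$ near $0$ only if one of its systems is singular at the input $0$.

## 5 Example: A function that needs all of its variables

Let $n\ge35$ and $M=\lceil n/2\rceil$. We use variables $x_j,y_j$ indexed by $j\in\mathbb Z/M$. When $n$ is odd we identify $y_{17}$ with $x_{16}$, so there are $n$ variables in all cases. Put

$$a_j=x_{j-1}y_j,\qquad b_j=x_jy_{j-2},$$

so that $\prod_ja_j=\prod_jb_j$. Let $G_j=a_j-b_j$, with four exceptions:

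$$\begin{aligned}G_2&=a_2-b_2+x_7y_{14},&G_4&=a_4-b_4-x_{10}y_{12},\\ G_8&=a_8-b_8+x_1y_{12},&G_{10}&=a_{10}-b_{10}-x_4y_{14}.\end{aligned}$$

Let $h$ be the minimum of all the variables and all the $G_j$, and let $\Omega=\{h>0\}$. On $\Omega$ define

$$\eta_2=\frac{x_7y_{14}}{a_2},\quad\eta_8=\frac{x_1y_{12}}{a_8},\quad\eta_4=\frac{x_{10}y_{12}}{b_4},\quad\eta_{10}=\frac{x_4y_{14}}{b_{10}}.$$

Then $\eta_2\eta_8=\eta_4\eta_{10}$. Multiplying the inequalities for $a_j/b_j$ given by $G_j>0$ yields

$$(1+\eta_2)(1+\eta_8)>(1+\eta_4)(1+\eta_{10}).$$

Hence $\eta_2+\eta_8>\eta_4+\eta_{10}\ge2\sqrt{\eta_2\eta_8}$, and so $\eta_2\ne\eta_8$. Thus $\Omega$ is the disjoint union of the open sets $\Omega^+$, where $\eta_2>\eta_8$, and $\Omega^-$, where $\eta_2<\eta_8$. The function in Theorem 8 is

$$F_n=\begin{cases}h&\text{on }\Omega^+,\\0&\text{elsewhere.}\end{cases}$$

It is continuous because $h$ vanishes on the boundary of $\Omega^+$.

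## 6 Discussion and future work

Theorems 5 and 6 use compactness and give no bounds on degree, width or depth. It would be useful to know whether harmonic networks of depth depending only on $n$ suffice. We also do not know whether $\sqrt{a^2+b^2}$, together with multiplication, can replace $H$.

The bound $35$ was chosen to keep the example checkable by hand. Our results do not decide the original conjecture in three variables.

## 7 Conclusion

The Pierce–Birkhoff conjecture becomes true in all dimensions if polynomials are replaced by $C^1$ rational functions, or if the minimum is replaced by the harmonic mean. It cannot be repaired by $C^2$ functions, or by piecewise $C^2$ operations in a bounded number of variables.

## A Rational representations

In this appendix $x$ denotes a point of $\mathbb R^{n+1}$ and $k$ a multi-index. We take $\mathcal L$ to be the space of $C^1$ functions on $X$ whose composition with $\xi$ is a $C^1$ rational function.

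### A.1 A rational cutoff

**Lemma 10.** *Let $A,B$ be polynomials such that $P=AB$ has degree $m\ge1$. Where $P\ne0$, put*

$$R=A/B,\qquad\delta=\min\Big(1,\ \min_{k\ne0}|P/\partial^kP|^{1/|k|}\Big).$$

*There is a $C^1$ function $\psi$ on $\mathbb R^{n+1}$, rational where $P\ne0$, that has the same sign as $P$ everywhere. On any set where $|R|^{11}/\delta^{12}$ is bounded, so is $R/\psi$.*

*Proof.* Set $\psi=0$ where $P=0$. Elsewhere set $\psi=R/D^m$, where

$$D=1+R^{22}+\sum_{k\ne0}\Big(R^{11|k|}\,(\partial^kP/P)^{12}\Big)^2.$$

Let $T=\max(1,|R|^{11}/\delta^{12})$. Then $T^2\le D\le CT^{2m}$, with constants here and below depending only on $n$ and $m$. This gives the last assertion.

Fix $x$ with $P(x)\ne0$. By Taylor's formula, $P$ has no zero in a complex ball of radius $c\,\delta(x)$ about $x$. Factor $A$ and $B$ on complex lines through $x$. This shows that $|A|$ and $|B|$ vary by bounded factors on the ball of half that radius. On this smaller ball,

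$$|R|\le C|R(x)|,\qquad|\partial^kP/P|\le C\delta(x)^{-|k|},\qquad|D|\le CT(x)^{2m}.$$

Cauchy's estimates give $|\nabla R|\le C|R|/\delta$ and $|\nabla D|\le CT^{2m}/\delta$ at $x$. Therefore

$$\frac{|\psi|}{\delta}+|\nabla\psi|\le\frac{C|R|}{\delta T^2}\le C\delta^{1/11}.$$

If $P(x_0)=0$, then $\delta(x)\le C|x-x_0|$. So $\psi$ is differentiable at $x_0$ with zero gradient, and its gradient is continuous there. ∎

### A.2 Separation by a squared distance

**Proposition 11.** *Let $S\subset X$ be a semialgebraic set belonging to $\beta$, and let $d=\operatorname{dist}(\cdot,S)$ on $\mathbb R^{n+1}$. Then $d^2$ is small.*

*Proof.* Suppose $d^2$ is large. Then $d>0$ at $\alpha$, and the constant $1$ is large. By (S2), $\alpha$ and $\beta$ converge to the same point, so $d\to0$ at $\alpha$. Inequalities below hold at $\alpha$ unless stated otherwise.

**Step 1: a rational scale.** The set

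$$\mathfrak p=\{Q\in\mathbb R[x]:|Q|\le d^{\varepsilon}\text{ for some }\varepsilon>0\}$$

is a prime ideal. Let $c$ be its height. By generic smoothness, $\mathfrak p$ is generated after localization at $\mathfrak p$ by polynomials $U_1,\dots,U_c\in\mathfrak p$ having a $c\times c$ Jacobian minor $J\notin\mathfrak p$. We claim that $U_i\gtrsim dJ$ for some $i$.

Otherwise $U_i/(dJ)\to0$ for all $i$, and hence $U_i/J^2\to0$. Newton's method in the $c$ variables of the minor then gives points $x'=x'(x)$ with $U_i(x')=0$ and $|x'-x|/d\to0$. (If $c=0$, take $x'=x$.)

A polynomial $a\notin\mathfrak p$ satisfies $|a(x')|\ge d^\varepsilon$ for every $\varepsilon>0$. A polynomial $a\in\mathfrak p$ vanishes at $x'$, because $ua\in(U_1,\dots,U_c)$ for some $u\notin\mathfrak p$.

Since $d$ is semialgebraic, there is a relation $\sum_ja_j(x')\,d(x')^j=0$ at $\alpha$, with fixed polynomials $a_j$ not all vanishing at $x'$. As $d(x')/d(x)\to1$, the first nonzero term dominates all the others. This contradiction proves the claim.

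Let $U=U_i$ and $\rho=U/J$, with signs chosen so that $U,J>0$. Then

$$d\lesssim\rho\le d^{\varepsilon}\ \text{ for some }\varepsilon>0,\qquad U,J\gtrsim d^{1.01}.$$

In particular, $U$ and $J$ are large, so they are positive at $\beta$ too. Choose positive integers $a,b$, with $b$ odd, such that $\sigma=|\rho|^{a/b}$ satisfies

$$d^{1.1}\le\sigma\le d^{1.05}.$$

**Step 2: a stable polynomial changes sign.** Call a polynomial $Q$ *stable* if it is nonzero at $\alpha$ and $\sigma^{|k|}\partial^kQ\lesssim Q$ for all $k$. Equivalently, $Q(x+\sigma s)/Q(x)$ has bounded coefficients as a polynomial in $s$. Products of stable polynomials are stable. Both $U$ and $J$ are stable, since $\sigma/U$ and $\sigma/J$ tend to $0$.

We claim that some stable $Q$ is positive at $\alpha$ and nonpositive at $\beta$. Suppose instead that every stable polynomial has the same nonzero sign at both.

Let $Q$ be any nonzero polynomial, of degree $m$. For $|k|\le m$, put

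$$u_k=\sigma^{|k|}\partial^kQ,\qquad w_k=(\partial^kQ)^b\,U^{a|k|}J^{a(m-|k|)}.$$

Then $w_k$ is a polynomial, and $w_k=J^{am}u_k^b$ at $\alpha$ and at $\beta$. Let $|u_{k_0}|$ be maximal at $\alpha$. The coefficients of $w_k(x+\sigma s)$ are $\lesssim w_{k_0}$. Hence $w_{k_0}$ is stable, and so is $w_k-c'w_{k_0}$ for every real $c'\ne\lim_\alpha w_k/w_{k_0}$.

By our supposition, $w_k/|w_{k_0}|$ has the same limit at $\alpha$ and $\beta$. Since $b$ is odd, so does $u_k/|u_{k_0}|$. Thus $Q(x+\sigma s)/|u_{k_0}|$ converges at $\alpha$ and at $\beta$ to the same nonzero polynomial $\bar Q(s)$. For $Q=U$ and $Q=J$ we have $k_0=0$ and $\bar Q=1$. It follows that $\sigma(x+\sigma s)/\sigma(x)\to1$ at both ultrafilters.

The semialgebraic set $Z=\{y:J(y)\ne0,\ d(y)\le\sigma(y)\}$ is described by the signs of finitely many nonzero polynomials $Q$. Choose $s$ with $|s|<1/2$ at which no corresponding $\bar Q$ vanishes. Then $y=x+\sigma s$ lies in $Z$ at $\alpha$ if and only if it does at $\beta$. But at $\beta$ we have $x\in S$, so $d(y)\le\sigma(x)/2\le\sigma(y)$. At $\alpha$ we have $d(y)\ge d(x)/2>\sigma(y)$. This contradiction proves the claim.

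**Step 3: adjusting the size.** Take $Q$ as in the claim. Stability gives $\sigma^{\deg Q}\lesssim Q\lesssim1$. So for some integer $j$, one of the functions $R_1=(Q\rho^j)^{\pm1}$ satisfies $1\le R_1\le\rho^{-1/2}$.

We have $R_1\rho^2\gtrsim d^2$. Let $l\ge2$ be the largest integer with $R:=R_1\rho^l\gtrsim d^2$. Then $R\le\rho^{3/2}$ and $R\rho\lesssim d^2$. Hence $R^5\lesssim d^6$, and

$$R^{11}\lesssim d^{13.2}\le\sigma^{12}.$$

Write $R=A/B$, where $P=AB$ is $Q$ times powers of $U$ and $J$. Then $P$ is positive at $\alpha$ and nonpositive at $\beta$. It is also stable, so $\delta\gtrsim\sigma$ in Lemma 10. That lemma gives a separator $\psi\gtrsim R\gtrsim d^2$. It belongs to $\mathcal L$ because $P$ is not identically zero on $X$. So $d^2$ is small after all. ∎

### A.3 Proof of Theorem 5

We verify the hypothesis of Lemma 2. By (S1), we may assume that the large polynomials $g_1,\dots,g_s$ are positive at $\alpha$ and $\beta$. Let $V=\{x\in X:g_j(x)>0\text{ for all }j\}$, and let $S$ be the connected component of $V$ belonging to $\beta$.

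Suppose $S\notin\alpha$. For $x\in V\setminus S$ and $y\in S$, a shortest great-circle arc from $x$ to $y$ leaves $V$. So some $g_j$ has a nonpositive interior minimum on it. Taylor's formula at that minimum gives $g_j(x)\le C|x-y|^2$, with $C$ independent of $x$ and $y$. Hence $\min_jg_j\lesssim d^2$. By Proposition 11, some $g_j$ is small, a contradiction.

Thus $S\in\alpha\cap\beta$. Lemma 2 and (2) give the theorem. ∎

## B Harmonic representations

### B.1 Order reduction

We use Hironaka's theorem in the following form. It is order reduction for a marked ideal with mark one (Kollár, 2007, Theorem 3.69; see also Włodarczyk, 2005).

**Theorem 12.** *Let $Y$ be a smooth variety over a field of characteristic zero, $D$ a simple normal crossing divisor, and $\mathcal J$ a nonzero ideal sheaf. Finitely many steps of the following kind turn $\mathcal J$ into the unit ideal.*

- *Blow up a smooth center $C$ that has simple normal crossings with $D$ and satisfies $\mathcal J\subset\mathcal I_C$. The center may be a divisor.*
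- *Replace $\mathcal J$ by its pullback divided by the ideal of the exceptional divisor.*
- *Replace $D$ by the union of its preimage and the exceptional divisor. This again has simple normal crossings.*

### B.2 Proof of Theorem 6

Let $\mathcal L$ be the smallest vector space of functions on $X$ that contains the polynomials and is closed under $H$. We verify the hypothesis of Lemma 2. Number the large polynomials so that $|g_1|\ge\dots\ge|g_s|$ at $\alpha$.

**The blow-ups.** Start with $Y=X$, regarded as a smooth variety over $\mathbb R$, and $D=\emptyset$. At each stage let $\mathcal E$ be the product of the pullbacks of all exceptional ideals so far. Its zero set lies in $D$. For $j=1,\dots,s$ in turn, apply Theorem 12 to

$$\mathcal J=(g_j,\dots,g_s)\,\mathcal E^{-1}.$$

Round $j$ ends with $(g_j,\dots,g_s)\mathcal O_Y=\mathcal E$, so the next $\mathcal J$ is again an ideal. At every blow-up,

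$$g_s\in\mathcal E\cdot\mathcal I_C.\tag{3}$$

In particular, all centers lie over $\{g_s=0\}$. By (S1), $\alpha$ and $\beta$ lift uniquely to every stage.

**The induction.** Identify functions that agree on a set in $\alpha\cap\beta$, and form the rings $\mathcal M_e$ of Lemma 4 from $\mathcal L$. We show that the following hold at every stage.

- **(a)** The ultrafilters $\alpha$ and $\beta$ converge to the same real point $y\in Y$.
- **(b)** The ideal $\mathcal E_y$ has a generator $e\in\mathcal L$, positive at $\alpha$ and $\beta$, with $\mathcal O_{Y,y}\subset\mathcal M_e$.
- **(c)** Each component of $D$ through $y$ has a local equation with the same nonzero sign at $\alpha$ and $\beta$.

Initially $1$ is large, because $g_s\lesssim1$. So (a) follows from (S2), (b) follows from Lemma 4 with $e=1$, and (c) is vacuous.

A blow-up whose center misses $y$ changes nothing. Otherwise, let $z_1,\dots,z_c$ be local coordinates defining the center, with $z_1\ge|z_l|$ at $\alpha$ for all $l$. Put $e'=ez_1$. By (b), each $ez_l$ lies in $\mathcal L$. By (3), $g_s\lesssim e'$, so $e'$ is large.

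By (S1), $z_1$ is positive at $\alpha$ and $\beta$. By (S2), each ratio $z_l/z_1=ez_l/e'$ has the same finite limit at both. These ratios are the chart coordinates of the blow-up, so (a) holds at a point $y'$ above $y$.

The function $e'$ generates the new ideal $\mathcal E$ at $y'$. The ring $\mathcal M_{e'}$ contains $\mathcal O_{Y,y}$, because $z_1\mathcal O_{Y,y}\subset\mathcal M_e$. It also contains the ratios $z_l/z_1$. By Lemma 4, it contains the reciprocal of every element of $\mathcal O_{Y,y}[z_2/z_1,\dots,z_c/z_1]$ that does not vanish at $y'$. This proves (b).

The new component of $D$ has equation $z_1$. The strict transform of an old component $w=0$ has equation $w$ or $w/z_1$. This proves (c).

**Connectedness.** At the end of round $j$, one of $g_j/e,\dots,g_s/e$ is a unit at $y$. Since $|g_j|$ is the largest at $\alpha$, $g_j/e$ is a unit. Consequently, at the last stage no $g_j$ vanishes near $y$ outside $D$.

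Choose local coordinates in which $D$ is a union of coordinate hyperplanes. By (a) and (c), one component of the complement of $D$ in a small coordinate cube belongs to both $\alpha$ and $\beta$. Its image in $X$ is the connected set required by Lemma 2.

**The network.** Since $\mathcal L$ is closed under max and min, the function $\tilde f$ in (2) lies in $\mathcal L$. We also have $1/(1+|x|^2)=1-H(1,|x|^2)$. So $f$ is a composition of affine maps, products and $H$. On a compact set, Lemma 4 with $e=1$ removes the products. ∎

## C Limits of piecewise smooth networks

We keep the notation of Section 5 and write $v$ for a point of $\mathbb R^n$. We construct curves in $\Omega^+$ and $\Omega^-$ that no $n$-limited network can distinguish to second order.

### C.1 Weights

Let $\lambda_j\in\mathbb Z^n$ be the exponent vector of $a_j/b_j$. For $0\le j\le14$, let $T_j\in\mathbb Z^n$ be the indicator vector of $\{x_j,x_{j+1},y_j\}$. Each $T_j$ is orthogonal to every $\lambda_i$. A vector $\omega\in\mathbb Z^n$ assigns a weight to each variable, and hence to each Laurent monomial.

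**Lemma 13.** *Up to scale, the only linear relation among the $\lambda_j$ is $\sum_j\lambda_j=0$. Moreover, there is $\omega\in\mathbb Z^n$ with the following properties.*

1. *The monomials $a_j$ and $b_j$ have the same weight $w_j$, and there are no other ties between distinct quadratic monomials.*
2. *The ratios $\eta_2,\eta_4,\eta_8,\eta_{10}$ have the same weight $\delta>0$.*
3. *The weight of $y_5^2$ exceeds $w_j+\delta$ for all $j$.*

*Proof.* Form a graph on $\mathbb Z/M$ with edges $x_j:j\to j+1$ and $y_j:j+2\to j$. In $\sum_j\varphi_j\lambda_j$, an edge has coefficient $\varphi(\text{head})-\varphi(\text{tail})$.

The graph is 4-regular, so every cut has even size. A cut with at least two vertices on each side has at least six edges. Indeed, it contains a positive even number of $x$-edges. If it contains exactly two, its sides are arcs, and it also contains four $y$-edges. If it contains exactly four, it also contains a $y$-edge, since otherwise its sides would alternate around the cycle.

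Suppose $\varphi$ is nonconstant. If it has two level sets and one is a single vertex, then $\sum\varphi_j\lambda_j$ is a nonzero multiple of some $\lambda_j$. If it has two larger level sets, at least six edges have nonzero coefficient. If it has three or more level sets, at least $(4+4+6)/2=7$ edges do.

The edges $x_{16}$ and $y_{17}$ have the same head, so their coefficients cannot cancel when there are two level sets. Thus, also after identifying them, the sum is either a nonzero multiple of some $\lambda_j$ or has at least five nonzero entries. This proves the first assertion.

Let $\kappa_1,\kappa_2$ be the exponent vectors of

$$\frac{\eta_2}{\eta_4}=\frac{x_4x_7y_{14}}{x_1x_{10}y_{12}},\qquad\frac{\eta_2}{\eta_{10}}=\frac{x_7x_{10}y_8}{x_1x_4y_2}.$$

The eight vectors $T_0,T_2,\dots,T_{14}$ have disjoint supports. Their inner products with $\sum\varphi_j\lambda_j+\sigma\kappa_1+\tau\kappa_2$ are

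$$\pm\sigma,\quad\pm\tau,\quad\pm(\sigma+\tau),\quad\pm(\sigma-\tau).$$

So that vector has at least six nonzero entries unless $\sigma=\tau=0$.

The exponent vector of a ratio of quadratic monomials has at most four nonzero entries. If it is nonzero and lies in the span of the $\lambda_j,\kappa_1,\kappa_2$, it is therefore a multiple of some $\lambda_j$, and the monomials are $a_j$ and $b_j$. Hence property 1 holds for generic $\omega$ in the orthogonal complement of this span.

Properties 2 and 3 define an open cone in that rational subspace. The cone contains $3T_5+T_{12}+T_{14}$, for which $\delta=1$, $w_j\le3$, and $y_5^2$ has weight $6$. Take a generic integer point of the cone. ∎

By property 1, the variables have distinct weights, and the $w_j$ are distinct.

Put $K_j=G_j-y_5^2$, and let $\mathcal K$ be the span of the $K_j$. The lowest-weight part of $K_j$ is $a_j-b_j$, so $\dim\mathcal K=M$.

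Call a space $\mathcal C$ of quadratic forms *triangular* if it has a basis indexed by the weights of quadratic monomials, where the lowest-weight part of each basis element is a single monomial of the indexing weight. A nonzero element of $\mathcal C$ has a monomial as its lowest-weight part, while a nonzero element of $\mathcal K$ has a binomial. Counting dimensions, the space of all quadratic forms is $\mathcal C\oplus\mathcal K$.

### C.2 Curve tracing

No path from $\Omega^-$ to $\Omega^+$ in the positive orthant satisfies all the equations in $\mathcal K$. The next lemma shows that any proper subspace of them can be satisfied.

**Lemma 14.** *For small $t>0$ there are points $p_\pm(t)\in\Omega^\pm$, at which $\mathcal K$ vanishes, with the following property. For every proper subspace $W\subset\mathcal K$ and all small $t$, there is a path $\Gamma_t$ from $p_-(t)$ to $p_+(t)$, continuous in $t$, on which $W$ vanishes and every $t^{-\omega_i}v_i$ lies in a fixed compact subset of $(0,\infty)$.*

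*Proof.* Let $\Lambda$ be the span of the $\lambda_j$. By Lemma 13, $\zeta\mapsto(\langle\lambda_j,\zeta\rangle)_j$ is an isomorphism from $\Lambda$ onto the vectors in $\mathbb R^M$ with sum zero. For $s\in\mathbb R$ and $\zeta\in\Lambda$ put, componentwise,

$$v=t^\omega\exp(sT_6+T_{10}+t^\delta\zeta).$$

The functions $\Psi_j(s,\zeta,t)=t^{-\delta}K_j(v)/b_j(v)$ extend analytically to $t=0$, with

$$\Psi_j(s,\zeta,0)=\langle\lambda_j,\zeta\rangle+E_j(s).$$

Here $E_2=\exp(s)$, $E_8=\exp(-s)$, $E_4=-\exp(1)$, $E_{10}=-\exp(-1)$, and the other $E_j$ vanish.

The sum $\sum_jE_j=2\cosh s-2\cosh1$ has simple zeros at $s=\pm1$. By the implicit function theorem, $\Psi=0$ has solutions $(s_\pm(t),\zeta_\pm(t))$ with $s_\pm(0)=\pm1$. Let $p_\pm(t)$ be the corresponding points. There $G_j=y_5^2>0$ and $\eta_2/\eta_8\to\exp(\pm2)$, so $p_\pm(t)\in\Omega^\pm$.

Given $W$, choose $\gamma\ne0$ in $\mathbb R^M$ such that $\sum c_j\gamma_j=0$ whenever $\sum c_jK_j\in W$. Among the indices with $\gamma_j\ne0$, let $j_*$ maximize $w_j$. The form of the equations

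$$K_j(v)=\theta\,t^{w_{j_*}+\delta}\gamma_j\qquad(j\in\mathbb Z/M),$$

with one new unknown $\theta$, forces $W$ to vanish at $v$. After division by $t^\delta b_j(v)$ they extend analytically to $t=0$. There they become linear in $(\zeta,\theta)$, and $\theta$ appears only in equation $j_*$, with nonzero coefficient.

This linear system is invertible: the sum of the equations determines $\theta$, and then $\zeta$ is determined. So for $s\in[-2,2]$ and small $t$ there is a continuous, locally unique solution. At $s=s_\pm(t)$ it equals $(\zeta_\pm(t),0)$, by uniqueness. Letting $s$ run from $s_-(t)$ to $s_+(t)$ gives $\Gamma_t$. ∎

On $\Gamma_t$, a single monomial of lowest weight dominates all other terms. We obtain:

**(∗)** A given nonzero linear form, or nonzero element of a triangular space, has no zero on $\Gamma_t$ when $t$ is small.

In particular, let $P\notin\mathcal K$ be a polynomial of degree at most two. Then for each small $t$, $|P(rp_\pm(t))|/r^2$ is bounded away from zero as $r\downarrow0$.

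### C.3 An invariant of limited networks

Let $\mathcal T$ consist of the continuous functions $u$, defined near $0\in\mathbb R^n$, for which some polynomial $P$ of degree at most two satisfies

$$u(rp_\pm(t))=P(rp_\pm(t))+o(r^2)\qquad(r\downarrow0)$$

for both signs and every sufficiently small fixed $t$. We call $P$ a *model* of $u$. Adding an element of $\mathcal K$ to a model gives another model. The set $\mathcal T$ is a vector space containing the constants and the coordinates.

**Lemma 15.** *If $u_1,\dots,u_m\in\mathcal T$ and $\varphi$ has type 1 or 2 in Definition 7, then $\varphi(u_1,\dots,u_m)\in\mathcal T$.*

*Proof.* Let $P=(P_1,\dots,P_m)$ be models, and let $\varphi_i$ be the pieces of $\varphi$. Let $J_i$ be the second-order Taylor polynomial of $\varphi_i\circ P$ at $0$. We first arrange that there are a triangular space $\mathcal C$ and a proper subspace $W\subset\mathcal K$ such that

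$$J_i-J_l\in\mathcal C+W\quad\text{whenever }J_i-J_l\text{ is a quadratic form.}\tag{4}$$

*Type 2.* Take any triangular $\mathcal C$. There are at most $M$ pieces, so the quadratic parts of the differences span a space of dimension less than $M$. Let $W$ be its projection to $\mathcal K$.

*Type 1.* After an affine change of coordinates in $\mathbb R^m$, we may assume that $P(0)=0$, that $P_1,\dots,P_q$ have linear parts $\ell_1,\dots,\ell_q$ with distinct lowest-weight variables, and that $P_{q+1},\dots,P_m$ are quadratic forms.

The products $\ell_a\ell_b$ with $a\le b$ have distinct lowest-weight monomials. Since $q<n$, some variable occurs in none of these monomials, so some $a_j$ is not among them. By Lemma 13, there are at most $M-1$ ties between their weights.

Discard one product from each tie, and extend the others by monomials to a basis of a triangular space $\mathcal C$. Let $W$ be spanned by the $\mathcal K$-components of the discarded products. Finally, replace $P_{q+1},\dots,P_m$ by their $\mathcal C$-components, which are again models.

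If $J_i-J_l$ has no linear part, then the first $q$ partial derivatives of $\varphi_i-\varphi_l$ vanish at $0$. The quadratic part of $J_i-J_l$ is then a combination of the $\ell_a\ell_b$ and $P_{q+1},\dots,P_m$. This proves (4).

*Both types.* Call two pieces equivalent if $J_i-J_l\in\mathcal K$. By (4) and (∗), there is $t_0$ such that, for inequivalent pieces, the first nonzero homogeneous part of $J_i-J_l$ has no zero on $\Gamma_t$ for $t\le t_0$.

Fix $t_1\in(0,t_0)$. By compactness, for small $r_0$ inequivalent pieces never agree on the connected set

$$\{P(rv):v\in\Gamma_t,\ t_1\le t\le t_0,\ 0<r\le r_0\}.$$

As in Lemma 2, $\varphi$ uses a single class of pieces on this set. The class does not depend on $t_1$, because any two such sets intersect. If $\varphi_i$ belongs to it, then

$$\varphi(P(rp_\pm(t)))=J_i(rp_\pm(t))+o(r^2)$$

for every $t\le t_0$. Since $\varphi$ is locally Lipschitz, $J_i$ is a model of $\varphi\circ u$. ∎

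### C.4 Proof of Theorem 8

We show by induction that every $n$-limited network is locally piecewise $C^2$ and maps tuples in $\mathcal T$ to tuples in $\mathcal T$. Both properties pass to compositions, and Lemma 15 covers types 1 and 2.

Consider an implicit layer $\Phi(z(u),u)=0$, where $\Phi$ has both properties. Let $\Phi^k$ be its pieces. The closed sets $\{\Phi=\Phi^k\}$ form a finite cover, so the closures of their interiors also cover. After shrinking the neighborhood, we keep only those $k$ for which this closure contains the base point.

Well-posedness bounds the singular values of $\partial_z\Phi^k$ below by $c$ on the interior, and hence at the base point. So $z$ is locally a continuous selection of the $C^2$ implicit functions $z^k$ of the maps $\Phi^k$.

Now let $u$ be a tuple in $\mathcal T$. Choose $k$ such that, for arbitrarily small $t$, the maps $z\circ u$ and $\zeta=z^k\circ u$ agree at $rp_+(t)$ for arbitrarily small $r$. The components of $\zeta$ lie in $\mathcal T$, and therefore so do those of $\Phi(\zeta,u)$.

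The latter vanish at the points just chosen, so by the consequence of (∗) their models lie in $\mathcal K$. Hence $\Phi(\zeta,u)=o(r^2)$ at $rp_\pm(t)$, for both signs and all small $t$. Well-posedness gives $z\circ u-\zeta=o(r^2)$ there. Thus the components of $z\circ u$ lie in $\mathcal T$, which completes the induction.

Finally, suppose an $n$-limited network equals $F_n+o(|v|^2)$ near the origin. Then $F_n$ lies in $\mathcal T$; let $P$ be a model. For small $r$,

$$F_n(rp_-(t))=0,\qquad F_n(rp_+(t))=r^2\,y_5(p_+(t))^2.$$

The first equation forces $P\in\mathcal K$. Then $P(rp_+(t))=0$, which contradicts the second. ∎
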